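\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,latexsym}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\CI}{\mathrm{CI}}

\begin{document}

\title{How large can the Dutch Book be?\\ Sharp bounds on the price of a confidence interval}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Pawitan, Lee and Lee (2021) read a confidence level $\gamma$ as the price of a bet on the observed interval. A relevant subset moves the market price away from $\gamma$, and the difference is the profit of a Dutch Book. We ask how far the price can move when the interval is exact and is based on a sufficient statistic with monotone likelihood ratio. For equal-tailed intervals we prove that it stays between $\gamma/(1+\gamma)$ and $2\gamma/(1+\gamma)$, that is, between 0.487 and 0.974 for a 95\% interval. The lower bound is best possible at every level, and the upper bound at every level above $1/3$. We also give sharp bounds for unequal tails. Both ends are approached by smooth models that satisfy the conditions under which those authors assert that no relevant subset exists. In one-parameter exponential families the price can fall to one half, however high the level and however large the sample. Without monotone likelihood ratio, it can be arbitrarily close to zero or one.
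\end{abstract}

\section{Introduction}

Let the data $Y$ follow a model with a scalar parameter $\theta$, and let $\CI=\CI(Y)$ be an interval with exact coverage,
\[
P_\theta(\theta\in\CI)=\gamma\quad\text{for all }\theta .
\]
After seeing the data, you offer to buy or sell at the price $\gamma$ a ticket that pays one unit if the interval is correct. An opponent may then notice that the data lie in a set $R$ on which the conditional coverage is at most $p<\gamma$, whatever the value of $\theta$. Such a set is called a relevant subset, and on it you have overpriced the ticket by at least $\gamma-p$. \emph{How large can this error be?}

The question is suggested by Pawitan, Lee and Lee (2021), hereafter PLL. They add to the classical betting game a market that trades at the conditional price, so that $\gamma-p$ becomes the profit of a Dutch Book. Their main result asserts that the profit is zero for confidence based on the full likelihood, even when the prior implied by the confidence density depends on the data. This would cover the usual intervals based on a continuous scalar sufficient statistic. We shall see that the assertion is false, even in exponential families. So the size of the profit is a real question, and it turns out to have a simple answer.

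Relevant subsets originate with Fisher (1956) and were formalized by Buehler (1959). Wallace (1959), Pierce (1973) and Robinson (1979) related their absence to Bayesian properties of the interval; see Casella (1992) for a review. Those results do not settle our problem, because the confidence distribution of a sufficient statistic is a posterior only in models transformable to a location family (Lindley, 1958). Quantitative results have concerned particular models. Buehler and Feddersen (1963) and Brown (1967) found subsets with positive bias for Student's interval. Robinson (1975) constructed 50\% intervals whose conditional coverage is below 0.2 on one set and at least 0.8 on its complement. Cousins (2011) computed the negative bias of upper limits for a nonnegative normal mean. M\"uller and Norets (2016) computed optimal bets against several econometric confidence sets, and constructed sets that resist such bets. We know of no earlier bound that holds over a broad class of models in which relevant subsets do occur.

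Our main theorem gives such a bound for models with monotone likelihood ratio. No subset can hold the conditional coverage uniformly below $\gamma/(1+\gamma)$. In other words, what survives of the \emph{probability} $\gamma$ is \emph{odds} of $\gamma$ to one. In the other direction, for equal tails, no subset can hold it uniformly above $2\gamma/(1+\gamma)$. For a 50\% interval these limits are $1/3$ and $2/3$. Section 2 states the bounds and their sharpness. Section 3 constructs the extreme models and treats exponential families. The proof of the bounds and some technical steps are in the Appendix.

\section{Main theory}

\subsection{Relevant subsets and prices}

Define the \emph{lower price} and the \emph{upper price} of an interval procedure by
\[
\gamma_-=\inf_R\,\sup_\theta P_\theta(\theta\in\CI\mid R),\qquad
\gamma_+=\sup_R\,\inf_\theta P_\theta(\theta\in\CI\mid R).
\]
Here $R$ ranges over the events determined by the data that have positive probability for some $\theta$, and the inner extremum is over those $\theta$. Taking $R$ to be the whole sample space gives $\gamma_-\le\gamma\le\gamma_+$. There is a negatively biased relevant subset exactly when $\gamma_-<\gamma$, and a positively biased one exactly when $\gamma_+>\gamma$. In the market of PLL, $\gamma-\gamma_-$ and $\gamma_+-\gamma$ are the suprema of the profits per ticket that a relevant subset can guarantee. Our results concern conditional probabilities, and do not depend on accepting that interpretation.
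\vspace{.1in}

\noindent\textbf{Example 1.} Consider a normal measurement with a preference for whole numbers,
\begin{equation}\label{eq:heap}
p_\theta(t)\propto \exp\Big\{-\frac{(t-\theta)^2}{2\tau^2}+\kappa\cos 2\pi t\Big\},
\end{equation}
where $\tau$ and $\kappa$ are known. This is a one-parameter exponential family, and the observation $T$ is complete and sufficient. If $\tau$ is small and $\kappa$ is very large, $T$ falls in one of two narrow heaps, at the integers on either side of $\theta$. Its position within the heap is almost pure noise.

Use the equal-tailed 95\% interval, and let $R$ be the event that $T$ lies in the outer 2.5\% on either side of its heap. The two flanks that face each other may lie in the acceptance region of $\theta$. The two outer flanks do not, and they carry half the probability of $R$. So, in the limit, $R$ has probability 5\% and the conditional coverage is at most one half, \emph{for every $\theta$}. Section 3.2 makes this precise. $\Box$

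\subsection{Confidence distribution and the bounds}

Let $T=T(Y)$ be a scalar statistic with values in an open interval $\mathcal T$, and let the parameter space $\Theta$ be an open interval. We use the following conditions.
\begin{itemize}
\item[\textbf{M1.}] $T$ is sufficient and has a Lebesgue density with monotone likelihood ratio:
\begin{equation}\label{eq:mlr}
p_\theta(t)\,p_{\theta'}(t')\ge p_\theta(t')\,p_{\theta'}(t)\quad\text{for }\theta<\theta',\ t<t'.
\end{equation}
\item[\textbf{M2.}] $\CI=\{\theta: T\in W_\theta\}$, with acceptance regions $W_\theta=(a(\theta),b(\theta))$. The functions $a$ and $b$ are increasing bijections from $\Theta$ onto $\mathcal T$, and $P_\theta(T\in W_\theta)=\gamma\in(0,1)$ for all $\theta$.
\item[\textbf{M3.}] The tail probabilities $\alpha_1=P_\theta\{T\le a(\theta)\}$ and $\alpha_2=P_\theta\{T\ge b(\theta)\}$ are positive and free of $\theta$.
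\end{itemize}
Condition M2 says that the interval is exact and never empty, and that its end points move continuously through $\Theta$ as $T$ increases. Some such condition is needed, since the conditional coverage is zero on the event that the interval is empty.

Write $C(\theta;t)=P_\theta(T\ge t)$ for the confidence distribution (Schweder and Hjort, 2016). Suppose that the densities are positive and that each $C(\cdot\,;t)$ is a continuous, strictly increasing distribution function on $\Theta$. Then the usual interval
\begin{equation}\label{eq:ci}
\CI=\{\theta:\ \alpha_2<C(\theta;T)<1-\alpha_1\},\qquad \gamma=1-\alpha_1-\alpha_2,
\end{equation}
satisfies M2 and M3, with $a(\theta)$ and $b(\theta)$ the quantiles of orders $\alpha_1$ and $1-\alpha_2$. For instance, M1--M3 hold at every sample size in the gamma and $N(\theta,\theta)$ models of PLL. The main theorem is proved in Appendix A1.

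\begin{theorem}\label{thm:bounds}
(a) Under M1 and M2, every event $R$ satisfies
\begin{equation}\label{eq:max}
\sup_\theta P_\theta(R\cap\{\theta\in\CI\})\ \ge\ \frac{\gamma}{1+\gamma}\,\sup_\theta P_\theta(R).
\end{equation}
Consequently $\gamma_-\ge\gamma/(1+\gamma)$.

(b) Under M1--M3, $\gamma_+\le\gamma/\{\gamma+\max(\alpha_1,\alpha_2)\}$.

In particular, for equal tails,
\[
\frac{\gamma}{1+\gamma}\le\gamma_-\le\gamma_+\le\frac{2\gamma}{1+\gamma}.
\]
\end{theorem}

The bounds cannot be improved by assuming more regularity. Let $c(\theta;t)=\partial C(\theta;t)/\partial\theta$ be the confidence density, and let
\[
c_0(\theta;t)=c(\theta;t)/p_\theta(t)
\]
be the implied prior. Call a model with $Y=T$ and $\Theta=\mathcal T=\mathbb R$ \emph{smooth} if $p_\theta(t)$ and $c(\theta;t)$ are positive and infinitely differentiable, each $C(\cdot\,;t)$ is a distribution function, and
\begin{equation}\label{eq:lip}
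\sup_{\theta,t}\,\big|\partial\log c_0(\theta;t)/\partial t\big|<\infty .
\end{equation}
In a smooth model the quantiles increase strictly with $\theta$, the implied prior is positive and locally integrable, its logarithm is uniformly continuous in the data, and the interval (\ref{eq:ci}) is locally bounded. These are conditions R1--R4 of PLL. They continue to hold if $c_0$ is normalized by its value at a fixed $\theta$.

\begin{theorem}\label{thm:sharp}
Fix $\alpha_1,\alpha_2>0$ with $\gamma=1-\alpha_1-\alpha_2>0$, and use the interval (\ref{eq:ci}). Over all smooth models satisfying M1,
\[
\inf\gamma_-=\frac{\gamma}{1+\gamma}.
\]
If $\gamma>\max(\alpha_1,\alpha_2)$, then over the same models
\[
\sup\gamma_+=\frac{\gamma}{\gamma+\max(\alpha_1,\alpha_2)}.
\]
\end{theorem}
The last condition holds for all tails when $\gamma\ge1/2$, and for equal tails when $\gamma>1/3$. The proof consists of Examples 2 and 3 and the smoothing argument in Appendix A2. At the usual levels, exponential families already come close to both ends.

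\begin{theorem}\label{thm:exp}
(a) Let $\alpha_1=\alpha_2=\alpha<1/4$ and $\epsilon>0$. The exponential family (\ref{eq:heap}) is smooth, and for suitable $\tau$ and $\kappa$ the interval (\ref{eq:ci}) has
\[
\gamma_-\le\tfrac12+\epsilon\qquad\text{and}\qquad\gamma_+\ge1-\alpha/\gamma-\epsilon .
\]
(b) There is a single one-parameter exponential family in which the interval (\ref{eq:ci}), based on the sufficient statistic of an iid sample, has $\gamma_-\le1/2$ for every sample size and every $\alpha_1,\alpha_2$.
\end{theorem}
This is proved in Section 3.2 and Appendix A3. The table compares the values for equal tails.
\begin{center}
\begin{tabular}{ccccc}
 & \multicolumn{2}{c}{Lower price} & \multicolumn{2}{c}{Upper price}\\
$\gamma$ & sharp bound & Theorem 3 & Theorem 3 & sharp bound\\ \hline
0.80 & 0.4444 & 0.5 & 0.8750 & 0.8889\\
0.90 & 0.4737 & 0.5 & 0.9444 & 0.9474\\
0.95 & 0.4872 & 0.5 & 0.9737 & 0.9744\\
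0.99 & 0.4975 & 0.5 & 0.9949 & 0.9950\\ \hline
\end{tabular}
\end{center}

\noindent\emph{Remark:} Theorem 1 and Corollary 1 of PLL would give $\gamma_-=\gamma_+=\gamma$ in every smooth model, so they are false as stated. The gap is in the lemma of their Appendix A1, which claims that every countable partition of a relevant subset has a relevant cell. Averaging does give a biased cell for each $\theta$, but the cell depends on $\theta$. Indeed, a sufficiently short interval of values of $T$ has conditional coverage one for some $\theta$ and zero for others. We refer throughout to the 2021 preprint, and make no claim about the later journal version (Pawitan, Lee and Lee, 2023).

\subsection{Other intervals and ancillary statistics}

PLL allow any interval to which the confidence density gives mass $\gamma$, such as the shortest one. Its coverage need not be exact and its end points need not be monotone. Most of the lower bound survives.

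\begin{corollary}
Assume M1 with positive densities, and let each $C(\cdot\,;t)$ be a continuous, strictly increasing distribution function. If $\CI(y)$ is an interval of confidence $\gamma>1/2$ for every $y$, then $\gamma_-\ge1-1/(2\gamma)$.
\end{corollary}
To see this, note that $C$ is at most $1-\gamma$ at the lower end point and at least $\gamma$ at the upper one. So $\CI(y)$ contains the equal-tailed interval of level $2\gamma-1$, to which Theorem 1(a) applies. At $\gamma=0.95$ the bound is 0.474, and by Theorem 2 it cannot be raised above 0.488.

If $T$ is sufficient only together with an ancillary $A$, we can apply Theorem 1 to the conditional model. For each value of $A$ at which that model satisfies M1--M3, the same bounds hold for what PLL call further relevant subsets.

\section{Examples}

\subsection{Simple models}

In this subsection $Y=T$, $J_k=[k,k+1)$ for integer $k$, and $R$ is the event that $T$ falls in a cell $J_k$ with $k$ odd. The region $W_\theta$ lies between the quantiles of orders $\alpha_1$ and $1-\alpha_2$. Each model is \emph{periodic}, by which we mean that $p_{\theta+2}(t+2)=p_\theta(t)$, the map $\theta\mapsto p_\theta$ is continuous in $L^1$, and $C(\theta;t)$ is nondecreasing in $\theta$.

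We use two facts from Appendix A2. First, linear interpolation between the densities specified below preserves (\ref{eq:mlr}). Second, a periodic model with $\inf_\theta P_\theta(R)>0$ can be replaced by a smooth one, with a uniformly and arbitrarily small change in the conditional coverage, and M1 is preserved if it held.
\vspace{.1in}

\noindent\textbf{Example 2 (the lower bound).} Choose $0<\alpha_i'<\alpha_i$, and put $\gamma'=1-\alpha_1'-\alpha_2'$ and $r_i=\alpha_i'/(\gamma'+\alpha_i')$. Define the two-sided geometric probabilities
\[
w_j=\gamma' r_1^{-j}\ \ (j\le0),\qquad w_j=\gamma' r_2^{\,j}\ \ (j\ge0).
\]
Then $\sum_{j<0}w_j=\alpha_1'$, $\sum_{j>0}w_j=\alpha_2'$ and $\sum_j\max(w_{j-1},w_j)=1+\gamma'$. Take $0<\epsilon<\min_i(\alpha_i-\alpha_i')$, and let $P_0$ be uniform within cells, with
\[
P_0(J_{2j})=(1-\epsilon)w_j,\qquad
P_0(J_{2j-1})=\epsilon\,\frac{\max(w_{j-1},w_j)}{1+\gamma'} .
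\]
Let $P_{2k}$ be $P_0$ shifted by $2k$, and interpolate linearly in $\theta$ between even integers. The ratio $p_2/p_0$ equals $r_1$ to the left of $J_1$, one on $J_1$, and $1/r_2$ to its right. So M1 holds.

By the choice of $\epsilon$, we have $P_0(T\le0)<\alpha_1$ and $P_2(T\ge3)<\alpha_2$. Hence $W_\theta\subset(0,3)$ for $0\le\theta\le2$, and the only odd cell it can meet is $J_1$. For these $\theta$ we have $P_\theta(R)=\epsilon$ and $P_\theta(J_1)=\epsilon\gamma'/(1+\gamma')$. By periodicity,
\[
P_\theta(\theta\in\CI\mid R)\le\frac{\gamma'}{1+\gamma'}\quad\text{for all }\theta,
\]
and $\gamma'$ can be arbitrarily close to $\gamma$. $\Box$
\vspace{.1in}

\noindent\textbf{Example 3 (the upper bound).} First let $\alpha_1=\alpha_2=\alpha<\gamma$, and put $\rho=\alpha/\gamma$ and $\beta=\gamma-\alpha$. Note that $\rho\alpha+\rho\beta=\alpha$. Let the laws be uniform within cells, with the following probabilities.
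\begin{center}
\begin{tabular}{cccccccc}
 & $J_0$ & $J_1$ & $J_2$ & $J_3$ & $J_4$ & $J_5$ & $J_6$\\ \hline
$\theta=0$ & $\rho\alpha$ & $\rho\beta$ & $\alpha$ & $\beta$ & $\alpha$ & 0 & 0\\
$\theta=1$ & 0 & 0 & $\alpha$ & $\beta$ & $\alpha$ & $\rho\beta$ & $\rho\alpha$\\
$\theta=2$ & 0 & 0 & $\rho\alpha$ & $\rho\beta$ & $\alpha$ & $\beta$ & $\alpha$\\ \hline
\end{tabular}
\end{center}
The last row is the first shifted by two. Extend periodically, and interpolate linearly between integers. The ratios $p_1/p_0$ are $0,0,1,1,1,\infty,\infty$, and the ratios $p_2/p_1$ on $J_2,\ldots,J_6$ are $\rho,\rho,1,1/\rho,1/\rho$. Since $\rho<1$, M1 holds. Also $P_\theta(R)=(1+\rho)\beta$ for all $\theta$.

For $0\le\theta\le1$ we have $a(\theta)\in[2,3]$ and $b(\theta)\in[4,5]$, so the part of $W_\theta$ in $R$ is $J_3$, which has probability $\beta$. For $1\le\theta\le2$ we have $a(\theta)\in[3,4]$ and $b(\theta)\in[5,6]$, so that part is $W_\theta\setminus J_4$, which has probability $\gamma-\alpha=\beta$. Therefore
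\[
P_\theta(\theta\in\CI\mid R)=\frac1{1+\rho}=\frac{\gamma}{\gamma+\alpha}\quad\text{for all }\theta .
\]

Now let $\alpha_2<\alpha_1<\gamma$; the opposite case follows by reflection. Put $D=\gamma+2\alpha_1>1$, and let $p^*_\theta$ be the model just constructed, with level $\gamma/D$ and tails $\alpha_1/D$. Let $q(\theta)$ be its quantile of order $1/D$, and set
\[
p_\theta(t)=D\,p_\theta^*(t)\,I\{t<q(\theta)\}.
\]
Since $q$ is continuous and nondecreasing, with $q(\theta+2)=q(\theta)+2$, this model is periodic and satisfies M1. The truncation removes only a part of the upper tail. So the same $W_\theta$ now has probability $\gamma$, with tails $\alpha_1$ and $\alpha_2$. The probability of $R\cap W_\theta$ is multiplied by $D$, and that of $R$ by at most $D$. Hence the conditional coverage is at least $\gamma/(\gamma+\alpha_1)$ for all $\theta$. $\Box$
\vspace{.1in}

\noindent\textbf{Example 4 (no monotone likelihood ratio).} This example, in the spirit of Robinson (1975), shows that smoothness alone gives no bound. Take equal tails $\alpha$, and let $B$ be Bernoulli with success probability $0<\epsilon<\min(\alpha,\gamma)$. Let $X$ be $N(\theta,\tau^2)$ if $B=0$ and $N(\theta+d,1)$ if $B=1$. We observe only
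\[
T=2\lfloor X/2\rfloor+B+V,
\]
where $V$ is an independent standard uniform variable. The model is periodic, $|T-X|<2$, and $R=\{B=1\}$. Let $Z$ be standard normal.

Take $d=0$ and any $K>2$. Since $(1-\epsilon)/2>\alpha$, for large $\tau$ every $W_\theta$ contains $(\theta-K,\theta+K)$. The conditional coverage is then at least $P(|Z|<K-2)$. Alternatively, take $\tau=1$, and choose $K$ with $\epsilon+P(Z>K-2)<\alpha$. Then $b(\theta)<\theta+K$ for every $d$, so the conditional coverage is at most $P(Z<K+2-d)$. After smoothing, we obtain smooth models with $\gamma_+$ arbitrarily close to one, and others with $\gamma_-$ arbitrarily close to zero. $\Box$

\subsection{Exponential family models}

\noindent\textbf{Example 1 (continued).} We prove the inequalities in Theorem 3(a). Let $g(t)\propto\exp(\kappa\cos2\pi t)$ have integral one over a period, and put $S=\int_{-1/2}^Tg$. This is an increasing function of $T$, so it gives the same interval. Let $V$ be the fractional part of $S$. Adding one to $\theta$ shifts the law of $S$ by one, so for events defined by $V$ it suffices to take $0\le\theta\le1$.

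For integer $k$ and $0<v<1$, the density of $S$ at $k+v$ is proportional to
\[
\exp\big[-\{k+x_\kappa(v)-\theta\}^2/2\tau^2\big],
\]
where $x_\kappa(v)$ is the $v$-quantile of $g$ on $[-1/2,1/2]$. As $\kappa\to\infty$, $x_\kappa(v)\to0$. By dominated convergence, the law of $S$ converges in total variation, uniformly in $\theta\in[0,1]$. The limit is uniform on each $J_k$, with mass proportional to $\exp\{-(k-\theta)^2/2\tau^2\}$. Its mass outside $J_0\cup J_1$ is at most $2\sum_{j\ge1}\exp(-j^2/2\tau^2)$.

Choose $\tau$ small and then $\kappa$ large. For every $\theta\in[0,1]$, the law of $S$ is then as close as we wish to some $Q_w$, where $Q_w$ spreads mass $w$ uniformly on $J_0$ and $1-w$ uniformly on $J_1$. By Lemma~\ref{lem:tv} in Appendix A2, it is enough to bound the conditional coverage under all $Q_w$, $0\le w\le1$.

The event $R_-=\{V<\alpha\text{ or }V>1-\alpha\}$ has probability $2\alpha$ under $Q_w$. Its pieces $[0,\alpha)$ and $(2-\alpha,2)$ have masses $w\alpha$ and $(1-w)\alpha$, so they lie in the two tails. Their total mass is $\alpha$, and the conditional coverage is at most $1/2$.

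The event $R_+=\{2\alpha<V<1-2\alpha\}$ has probability $1-4\alpha$. By symmetry let $w\le1/2$. The upper tail then lies in $\{S\ge2-2\alpha\}$ and contains no mass of $R_+$. If $w\le\alpha$, the lower tail lies in $\{S\le1+\alpha\}$, and meets $R_+$ in mass at most $\alpha(1-4\alpha)$. If $w>\alpha$, the lower tail is $\{S\le v\}$ with $v=\alpha/w\ge2\alpha$, and it meets $R_+$ in mass
\[
\frac{\alpha}{v}\{\min(v,1-2\alpha)-2\alpha\}\le\frac{\alpha(1-4\alpha)}{1-2\alpha}.
\]
In both cases the conditional coverage is at least $1-\alpha/\gamma$. $\Box$
\vspace{.1in}

\noindent\textbf{Example 5 (every sample size).} For Theorem 3(b), let $y_1,\ldots,y_n$ be iid with density
\[
f_\theta(y)\propto e^{\theta y-y^4}\Big\{1+\sum_{j\ge2}j^3I(y\in B_j)\Big\},\qquad
B_j=(j-j^{-3},\,j+j^{-3}),
\]
where $\theta\in\mathbb R$. The mean $T=\bar Y$ is sufficient, and M1--M3 hold. At $\theta_k=4k^3$ the exponential factor is proportional to
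\[
\exp\big[-(y-k)^2\{(y+k)^2+2k^2\}\big].
\]
Integrate each term in the braces of $f_\theta$ against this function, and let $k\to\infty$. The term $j=k$ gives $2+o(1)$ and the constant term gives $O(1/k)$. The other terms give at most $2\sum_{j\ne k}\exp\{-k^2(j-k)^2/2\}=o(1)$. Thus, for fixed $n$ and all large $k$,
\begin{equation}\label{eq:spike}
P_{\theta_k}(T\notin B_k)<\min(\alpha_1,\alpha_2).
\end{equation}
So $B_k$ contains an interval $R_1$ to the left of $W_{\theta_k}$ and an interval $R_2$ to its right, with $P_{\theta_k}(R_1)=P_{\theta_k}(R_2)>0$. Let $R=\{T\in R_1\cup R_2\}$.

Since $a$ and $b$ are increasing, no $W_\theta$ meets both intervals. By (\ref{eq:spike}) at $k-1$ and $k+1$, $W_\theta$ meets neither unless $\theta_{k-1}<\theta<\theta_{k+1}$. For such $\theta$,
\[
\Big|\log\frac{P_\theta(R_1)}{P_\theta(R_2)}\Big|\le2nk^{-3}|\theta-\theta_k|=O(n/k).
\]
Hence $\sup_\theta P_\theta(\theta\in\CI\mid R)\le1/2+O(n/k)$. Letting $k\to\infty$ gives $\gamma_-\le1/2$. The sets $R$ move to infinity with $n$, so there is no conflict with asymptotic normality at a fixed $\theta$. $\Box$

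\section{Discussion}

Sufficiency and a well-behaved implied prior do not by themselves limit the Dutch Book, as Example 4 shows. An ordered likelihood does limit it, and the limits depend only on the level and the tails. They are very unequal. A person who sells tickets on an equal-tailed 95\% interval at 0.95 can never be shown to be undercharging by more than about 0.024. A person who buys them at that price can, in a suitable model, be shown to be overpaying by 0.46. Negative bias is the kind that Bondar (1977) and Robinson (1979) regarded as the more serious. Since $\gamma/(1+\gamma)<1/2$, no confidence level is high enough to protect even odds in all models with monotone likelihood ratio.

The division of the error between the tails affects only the upper bound. As one tail shrinks to zero with $\gamma$ fixed, the upper bound decreases to $\gamma$, while the lower bound stays where it is. The lower bound also holds when the division varies with $\theta$, as it usually does for intervals that invert unbiased or likelihood ratio tests, provided M2 holds.

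These are worst-case results. Our extreme models are heaped or otherwise irregular in shape, and we do not claim that large errors occur in familiar families. Two constants remain open. One is the supremum of $\gamma_+$ at the low levels $\gamma\le\max(\alpha_1,\alpha_2)$. The other is the exact worst case within exponential families, which Theorems 1 and 3 locate, at the 95\% level, to within 0.013 for the lower price and 0.001 for the upper price.

\section*{References}
\begin{description}
\item \textsc{Bondar J.V.} (1977). A conditional confidence principle. \emph{The Annals of Statistics}, \textbf{5}, 881--891.
\item \textsc{Brown L.} (1967). The conditional level of Student's $t$ test. \emph{The Annals of Mathematical Statistics}, \textbf{38}, 1068--1071.
\item \textsc{Buehler R.J.} (1959). Some validity criteria for statistical inferences. \emph{The Annals of Mathematical Statistics}, \textbf{30}, 845--863.
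\item \textsc{Buehler R.J. and Feddersen A.P.} (1963). Note on a conditional property of Student's $t$. \emph{The Annals of Mathematical Statistics}, \textbf{34}, 1098--1100.
\item \textsc{Casella G.} (1992). Conditional inference from confidence sets. In \emph{Current Issues in Statistical Inference: Essays in Honor of D.~Basu}, 1--12. Institute of Mathematical Statistics.
\item \textsc{Cousins R.D.} (2011). Negatively biased relevant subsets induced by the most-powerful one-sided upper confidence limits for a bounded physical parameter. arXiv:1109.2023.
\item \textsc{Fisher R.A.} (1956). \emph{Statistical Methods and Scientific Inference}. Oliver and Boyd, Edinburgh.
\item \textsc{Karlin S.} (1968). \emph{Total Positivity}, Vol.~I. Stanford University Press.
\item \textsc{Lindley D.V.} (1958). Fiducial distributions and Bayes' theorem. \emph{Journal of the Royal Statistical Society, Series B}, \textbf{20}, 102--107.
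\item \textsc{M\"uller U.K. and Norets A.} (2016). Credibility of confidence sets in nonstandard econometric problems. \emph{Econometrica}, \textbf{84}, 2183--2213.
\item \textsc{Pawitan Y., Lee H. and Lee Y.} (2021). Epistemic confidence, the Dutch Book and relevant subsets. arXiv:2104.14712.
\item \textsc{Pawitan Y., Lee H. and Lee Y.} (2023). Epistemic confidence in the observed confidence interval. \emph{Scandinavian Journal of Statistics}, \textbf{50}, 1859--1883.
\item \textsc{Pierce D.A.} (1973). On some difficulties in a frequency theory of inference. \emph{The Annals of Statistics}, \textbf{1}, 241--250.
\item \textsc{Robinson G.K.} (1975). Some counterexamples to the theory of confidence intervals. \emph{Biometrika}, \textbf{62}, 155--161.
\item \textsc{Robinson G.K.} (1979). Conditional properties of statistical procedures. \emph{The Annals of Statistics}, \textbf{7}, 742--755.
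\item \textsc{Schweder T. and Hjort N.L.} (2016). \emph{Confidence, Likelihood, Probability}. Cambridge University Press.
\item \textsc{Wallace D.L.} (1959). Conditional confidence level properties. \emph{The Annals of Mathematical Statistics}, \textbf{30}, 864--876.
\end{description}

\section*{Appendix}

\subsection*{A1. Proof of Theorem 1}

Set $p_\theta=0$ outside $\mathcal T$. By sufficiency, $s(t)=P(R\mid T=t)$ has a version that is free of $\theta$ and takes values in $[0,1]$. Nothing else about $R$ is used, so the proof also covers randomized selection and bounded nonnegative stakes. Put
\[
m(\theta)=\int_{W_\theta}s\,dP_\theta=P_\theta(R\cap\{\theta\in\CI\}),\qquad
\ell(\theta)=\int_{-\infty}^{a(\theta)}s\,dP_\theta .
\]
The reflection $(\theta,t)\mapsto(-\theta,-t)$ preserves M1--M3 and exchanges the tails.

Both parts look at an extremum of a running integral, as in F.~Riesz's rising sun lemma. We pass from one parameter value to another by a standard form of the second mean value theorem.

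\begin{lemma}\label{lem:tilt}
Assume M1. Let $h$ be bounded and measurable, and let $x<y$. In each of the following cases, $\int_x^yh\,dP_{\theta'}\ge0$.
\begin{itemize}
\item[(i)] $\theta'\ge\theta$, $P_\theta(T>y)>0$, and $\int_z^yh\,dP_\theta\ge0$ for all $z\in[x,y]$.
\item[(ii)] $\theta'\le\theta$, $P_\theta(T<x)>0$, and $\int_x^zh\,dP_\theta\ge0$ for all $z\in[x,y]$.
\end{itemize}
\end{lemma}
\noindent\textbf{Proof.} For (i), choose $t_0>y$ with $p_\theta(t_0)>0$. By (\ref{eq:mlr}),
\[
p_{\theta'}(t)\le p_\theta(t)\,p_{\theta'}(t_0)/p_\theta(t_0)\quad\text{for }t\le y,
\]
and $p_{\theta'}/p_\theta$ is nondecreasing where $p_\theta>0$. So $p_{\theta'}=wp_\theta$ on $(x,y)$, for a bounded nondecreasing $w\ge0$. Then
\[
\int_x^yh\,dP_{\theta'}=\int_0^\infty\Big(\int_{(x,y)\cap\{w>r\}}h\,dP_\theta\Big)dr\ge0,
\]
because each inner domain is empty or is an interval with right end $y$. Part (ii) follows by reflection. $\Box$
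\vspace{.1in}

\noindent\textbf{Proof of part (a).} Take any $v>\sup_\theta m(\theta)/\gamma$, and let $h=s-v$. Then
\begin{equation}\label{eq:neg}
\int_{W_{\theta'}}h\,dP_{\theta'}=m(\theta')-v\gamma<0\quad\text{for every }\theta'.
\end{equation}
Fix $\theta$, write $W_\theta=(a,b)$, and define the continuous function
\[
G(x)=\int_{-\infty}^xh\,dP_\theta .
\]
We claim that $G(y)\le0$ for some $y\in[a,b]$.

If $P_\theta(T<a)=0$, take $y=a$. Otherwise choose $x_0<a$ with $P_\theta(T<x_0)>0$, and let $x$ minimize $G$ on $[x_0,b]$. Suppose that $x\le a$. By M2, $x=a(\theta')$ for some $\theta'\le\theta$, and $b(\theta')\le b$. By minimality,
\[
\int_x^zh\,dP_\theta=G(z)-G(x)\ge0\quad\text{for }x\le z\le b(\theta').
\]
Lemma~\ref{lem:tilt}(ii) now contradicts (\ref{eq:neg}). Hence $x>a$, and
\[
\min_{[a,b]}G\le G(x_0)\le P_\theta(T<x_0).
\]
The right side can be made arbitrarily small, which proves the claim.

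The claim and its reflection give points $y,z\in[a,b]$ with
\[
\int_{-\infty}^ys\,dP_\theta\le vP_\theta(T<y),\qquad
\int_z^\infty s\,dP_\theta\le vP_\theta(T>z).
\]
If $z\le y$, the two half-lines cover the line up to a point and overlap only within $W_\theta$, so
\[
P_\theta(R)\le v\{1+P_\theta(z<T<y)\}\le v(1+\gamma).
\]
If $y<z$, the gap between them lies within $W_\theta$, so
\[
P_\theta(R)\le v+m(\theta)\le v(1+\gamma).
\]
Taking the supremum over $\theta$, and letting $v$ decrease to $\sup_\theta m(\theta)/\gamma$, gives (\ref{eq:max}). Finally, if $m(\theta)\le pP_\theta(R)$ for all $\theta$ and $\sup_\theta P_\theta(R)>0$, then (\ref{eq:max}) forces $p\ge\gamma/(1+\gamma)$. $\Box$
\vspace{.1in}

\noindent\textbf{Proof of part (b).} By reflection it suffices to show $\gamma_+\le\gamma/(\gamma+\alpha_1)$. Suppose instead that $m(\theta)\ge pP_\theta(R)$ for all $\theta$, where $\gamma/(\gamma+\alpha_1)<p<1$ and $P_{\theta_0}(R)>0$ for some $\theta_0$. Since $P_\theta(R)\ge\ell(\theta)+m(\theta)$, there is $\epsilon>0$ such that
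\begin{equation}\label{eq:grow}
\frac{m(\theta)}{\gamma}\ge(1+\epsilon)\frac{\ell(\theta)}{\alpha_1}\quad\text{for all }\theta .
\end{equation}
Call a pair $(\theta,v)$ with $v\ge0$ a \emph{record} if
\[
\int_x^{a(\theta)}(s-v)\,dP_\theta\ge0\quad\text{for all }x<a(\theta).
\]
For a record, letting $x\to-\infty$ gives $\ell(\theta)\ge v\alpha_1$. Since $s\le1$, this implies $v\le1$. By (\ref{eq:grow}) it also implies
\begin{equation}\label{eq:step}
d\equiv m(\theta)-v\gamma\ge\epsilon\gamma v .
\end{equation}

We show that, if $d>0$, there is a record of the form $(\theta',v+d)$. Write $W_\theta=(a,b)$, and let $H(x)=\int_{-\infty}^x(s-v-d)\,dP_\theta$. For $x\le a$,
\begin{align*}
H(b)-H(x)&=\int_x^a(s-v)\,dP_\theta+\int_a^b(s-v)\,dP_\theta-d\cdot P_\theta(x<T<b)\\
&\ge 0+d-d(1-\alpha_2)>0 .
\end{align*}
So $H$ attains its maximum over $(-\infty,b]$ at some $y\in(a,b]$. That is,
\[
\int_x^y(s-v-d)\,dP_\theta\ge0\quad\text{for all }x<y.
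\]
By M2, $y=a(\theta')$ for some $\theta'>\theta$. Since $P_\theta(T>y)\ge\alpha_2>0$, Lemma~\ref{lem:tilt}(i) shows that the same inequalities hold under $P_{\theta'}$. Thus $(\theta',v+d)$ is a record.

Now $(\theta_0,0)$ is a record with $d=m(\theta_0)>0$, so there is a record with $v>0$. By (\ref{eq:step}) the step can be repeated indefinitely, and each repetition multiplies $v$ by at least $1+\epsilon\gamma$. This contradicts $v\le1$. $\Box$

\subsection*{A2. Proof of Theorem 2}

We first justify the interpolation in Examples 2 and 3. Call the values of $\theta$ between which we interpolate the knots. Their densities are positive on intervals whose end points are nondecreasing, and (\ref{eq:mlr}) holds for adjacent knots. Take knots $i<k$ and points $t<t'$ with $p_i(t')p_k(t)>0$; otherwise (\ref{eq:mlr}) is trivial. Then $p_j$ is positive at both points for every knot $j$ from $i$ to $k$, and $p_j(t')/p_j(t)$ is nondecreasing in $j$. So (\ref{eq:mlr}) holds for all pairs of knots.

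The difference between the two sides of (\ref{eq:mlr}) is bilinear and antisymmetric in $(p_\theta,p_{\theta'})$. For interpolated $\theta<\theta'$ it is therefore a nonnegative combination of its values at ordered pairs of knots. This gives M1, which in turn makes $C(\theta;t)$ nondecreasing in $\theta$.

\begin{lemma}\label{lem:tv}
Let $P$ and $Q$ have densities, with $\sup_B|P(B)-Q(B)|\le\delta$. Let $W_P$ and $W_Q$ be intervals with tail probabilities $\alpha_1,\alpha_2$ under $P$ and $Q$, respectively. Then $|P(R\cap W_P)-Q(R\cap W_Q)|\le3\delta$ for every Borel set $R$.
\end{lemma}
\noindent\textbf{Proof.} If $a_P$ is the left end of $W_P$, the $Q$-probability between the two left ends is $|Q(T\le a_P)-\alpha_1|\le\delta$. The same holds for the right ends. So replacing $P$ by $Q$ costs at most $\delta$, and then replacing $W_P$ by $W_Q$ costs at most $2\delta$. $\Box$

\begin{lemma}\label{lem:smooth}
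For every periodic model $p_\theta$ and every $\delta>0$, there is a smooth model $\tilde p_\theta$ with $\sup_\theta\|\tilde p_\theta-p_\theta\|_1\le\delta$. If $p_\theta$ satisfies M1, so does $\tilde p_\theta$.
\end{lemma}
\noindent\textbf{Proof.} Let $k_\sigma$ be the logistic density with scale $\sigma$. It is positive and log-concave. Each of its derivatives is bounded in absolute value by a multiple of $k_\sigma$, and in particular $|k_\sigma'|\le k_\sigma/\sigma$. Define
\[
\tilde p_\theta(t)=\iint k_\sigma(\theta-\eta)\,p_\eta(x)\,k_\sigma(t-x)\,dx\,d\eta .
\]
Since $C(\eta+2;x)=C(\eta;x-2)$, each $C(\cdot\,;x)$ is a distribution function. The new confidence distribution is therefore proper, with density
\[
\tilde c(\theta;t)=\int k_\sigma(t-x)\int k_\sigma(\theta-\eta)\,C(d\eta;x)\,dx .
\]
Both $\tilde p$ and $\tilde c$ are positive and infinitely differentiable. As functions of $t$, both are positive mixtures of translates of $k_\sigma$, so their logarithmic derivatives are bounded by $1/\sigma$. This gives (\ref{eq:lip}) with the bound $2/\sigma$.

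For a standard logistic variable $L$,
\[
\|\tilde p_\theta-p_\theta\|_1\le E\|p_{\theta+\sigma L}-p_\theta\|_1+E\|p_\theta(\cdot-\sigma L)-p_\theta\|_1 .
\]
Both terms tend to zero uniformly in $\theta$ as $\sigma\to0$. For the first, periodicity makes $\theta\mapsto p_\theta$ uniformly continuous. For the second, every $p_\theta$ is a translate of a member of $\{p_\eta:0\le\eta\le2\}$, which is compact in $L^1$.

Finally, by log-concavity the kernel $k_\sigma(u-v)$ satisfies (\ref{eq:mlr}) in $(u,v)$. If two nonnegative kernels $K_1$ and $K_2$ satisfy (\ref{eq:mlr}), so does $\int K_1(u,v)K_2(v,w)\,dv$, by the basic composition formula (Karlin, 1968). Applying this twice shows that M1 is preserved. $\Box$
\vspace{.1in}

\noindent\textbf{Proof of Theorem 2.} Theorem 1 gives one inequality in each statement. The models of Examples 2 and 3 are periodic, satisfy M1, and have $\inf_\theta P_\theta(R)>0$. By Lemmas \ref{lem:tv} and \ref{lem:smooth}, there are smooth models satisfying M1 whose conditional coverage given $R$ is uniformly as close as we wish to that in the examples. This gives the reverse inequalities. $\Box$

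\subsection*{A3. The implied prior in Example 1}

It remains to check that (\ref{eq:heap}) is a smooth model. With $\mu_\theta=E_\theta T$, the confidence density is
\[
c(\theta;t)=\tau^{-2}\int_t^\infty(x-\mu_\theta)\,p_\theta(x)\,dx,
\]
which is positive and infinitely differentiable. Since $p_{\theta+1}(t+1)=p_\theta(t)$, each $C(\cdot\,;t)$ is a distribution function, and $\theta-\mu_\theta$ is bounded. Write
\[
\frac{\partial\log p_\theta(t)}{\partial t}=-\frac{t-\mu_\theta}{\tau^2}+u_\theta(t),\qquad
u_\theta(t)=\frac{\theta-\mu_\theta}{\tau^2}-2\pi\kappa\sin2\pi t,
\]
where $u$ is bounded. Integration gives
\[
c(\theta;t)=p_\theta(t)+\int_t^\infty u_\theta\,dP_\theta=p_\theta(t)-\int_{-\infty}^tu_\theta\,dP_\theta .
\]
The density $p_\theta$ lies between two fixed multiples of the $N(\theta,\tau^2)$ density. So the normal tail bound yields $c_0(\theta;t)=1+O(1/|t-\theta|)$, uniformly as $|t-\theta|\to\infty$. It follows that
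\[
\frac{\partial\log c_0(\theta;t)}{\partial t}=\frac{t-\mu_\theta}{\tau^2}\Big\{1-\frac1{c_0(\theta;t)}\Big\}-u_\theta(t)
\]
is bounded for large $|t-\theta|$. On the remaining strip it is bounded by continuity and periodicity. This proves (\ref{eq:lip}), and completes the proof of Theorem 3. $\Box$

\end{document}
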